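\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Regret Bounds for\\ Large Scale MDPs with Changing Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Markov Decision Processes (MDPs) with known transitions and an arbitrary sequence of rewards. Rivera Cardoso, Wang and Xu gave an exact algorithm for this problem and an approximate one for large state spaces. They bounded the regret of the latter by $O(c_{S,A}\ln(|S||A|)\sqrt{\tau T}\ln T)$, where $S$ and $A$ are the sets of states and actions, $\tau$ is the mixing time, $T$ is the horizon, and $c_{S,A}$ depends on the instance. We analyze both algorithms with one short, self-contained argument. For the approximate algorithm, with its stated parameters, we obtain the stronger bound $20\sqrt{\tau T}\ln(|S||A|T)$ for every $T\ge2$. The idea is to treat the penalty for violating the flow constraints as part of the regularizer. The penalty then pays for the violation, and the iterates never need to be compared with feasible points.
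\end{abstract}

\section{Introduction}

This paper concerns the control of a Markov Decision Process whose rewards change from period to period. In a classical MDP the reward function is fixed, and an optimal policy can be read off from a linear program. The variables of the program are the long-run frequencies of the state-action pairs, and its constraints balance the flow into and out of each state.

Online convex optimization deals with changing rewards but has no states. One of its basic methods, Regularized Follow the Leader (RFTL), maximizes the past reward minus a strongly convex term. Its performance is measured by \emph{regret}, the shortfall against the best fixed decision.

The \textbf{Online MDP problem} has both states and changing rewards. Rivera Cardoso, Wang and Xu \cite{RWX} approach it by running RFTL on the linear program. When the state space is large, they restrict the variables to combinations of $d$ features, replace the constraints by penalties, and optimize by stochastic gradients. Their regret bound for this large scale algorithm is the result of their title and takes up most of their analysis. We give a short proof of it, and obtain their bound for the exact algorithm along the way.

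\subsection{Main Results}

Theorem~\ref{thm:large} shows that the algorithm \textsc{Large-MDP-RFTL} of \cite{RWX} has regret at most $20\sqrt{\tau T}\ln(|S||A|T)$. This implies \cite[Theorem 2]{RWX}, for the same algorithm, parameters and benchmark. It also removes the constant $c_{S,A}$ and the instance-dependent lower bound on $T$, and it turns a product of logarithms into a sum.

The original proof shows that the approximate iterates stay near those of a constrained algorithm. It uses seventeen lemmas and an imported concentration theorem, and $c_{S,A}$ arises from the sensitivity analysis of a projection problem. Our proof has four elementary lemmas and omits that comparison altogether. It needs no projection onto the flow constraints, no LP duality and no concentration inequality. The stationary distributions of the policies being played never appear in it.

Theorem~\ref{thm:exact} gives the bound $O(\tau+\sqrt{\tau T\ln(|S||A|)}\ln T)$ of \cite[Theorem 1]{RWX} for the exact algorithm. It holds for every $T\ge2$ if the feasible set is not shrunk. With the shrinkage chosen in \cite{RWX}, the threshold on $T$ printed there has to be corrected. We prove the corrected statement and give a counterexample to the printed one.

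\subsection{Related Work}

The Online MDP problem goes back to Even-Dar, Kakade and Mansour \cite{EKM} and Yu, Mannor and Shimkin \cite{YMS}. The use of contraction to handle slowly changing policies comes from \cite{EKM}. Online optimization over occupancy measures was developed by Zimin and Neu \cite{ZN} and by Dick, Gy\"orgy and Szepesv\'ari \cite{DGS}. Zhao, Li and Zhou \cite{ZLZ} formulate the infinite-horizon argument as a reduction to online learning with switching costs, and Xu \cite{Xu} gives a related reduction for linear systems by tracking feasible reference trajectories. For the exact algorithm, our proof is a streamlined form of this known reduction, and the saving over it is modest. The main simplification concerns the large scale theorem, for which we know of no proof besides that of \cite{RWX}.

The features, penalties and sampled gradients originate with Abbasi-Yadkori, Bartlett and Malek \cite{ABM}, who treat fixed rewards. Their Lemma 2 bounds the distance from a nearly feasible vector to the occupancy measure of its policy. Also for fixed rewards, Jin and Sidford \cite{JS} confine the value variables to a box whose size is of the order of the mixing time, which amounts to an $\ell_1$ penalty of that weight on the flow constraints. Our Lemma~\ref{lem:track} handles such violations and the switching costs in a single recursion.

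The remaining tools are standard, and we reprove them in the few lines they take. They are the be-the-leader inequality \cite{KV}, the stability of entropy-regularized maximizers \cite{SS}, and the expected error of projected stochastic gradient methods \cite{Z,NJLS}.

\section{Problem Formulation}

Let $S$ and $A$ be finite sets of states and actions, with $N\triangleq|S||A|\ge2$, and let $T\ge2$. In period $t$ the learner sees the state $s_t$, picks an action $a_t$, earns $r_t(s_t,a_t)$, and is then shown the whole function $r_t:S\times A\to[-1,1]$. The next state is drawn from a known distribution $P(\cdot\mid s_t,a_t)$. The law of $s_1$ is arbitrary.

As in the two theorem statements of \cite{RWX}, $r_1,\dots,r_T$ is an arbitrary sequence, which does not react to the learner's trajectory.\footnote{Section 2 of \cite{RWX} also allows an adversary who sees $s_t$ before choosing $r_t$. No algorithm has sublinear regret against such an adversary; see Appendix~\ref{app:examples}.} A stationary policy $\pi$ plays $a$ in state $s$ with probability $\pi(s,a)$. Writing $(s_t^\pi,a_t^\pi)$ for its trajectory, we set
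\[
\Reg(\pi)\triangleq\E\sum_{t=1}^T r_t(s_t^\pi,a_t^\pi)-\E\sum_{t=1}^T r_t(s_t,a_t),
\qquad
\text{MDP-Regret}(T)\triangleq\sup_\pi\Reg(\pi).
\]

\section{Preliminaries}

Distributions on $S$ are row vectors, and $P^\pi$ is the transition matrix on $S$ under $\pi$. We work under the mixing condition of \cite{EKM,RWX}.

\begin{assumption}\label{ass:mix}
For some $\tau\ge1$, every policy $\pi$ and all distributions $\nu,\nu'$ on $S$ satisfy $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$.
\end{assumption}

Requiring $\tau\ge1$ excludes no MDP, since $\tau$ can always be increased. Some such normalization is necessary for bounds of the form studied here (Appendix~\ref{app:examples}).

\subsection{Occupancy Measures and Flow Constraints}

Let $\Delta\subset\mathbb{R}^N$ be the simplex of distributions on $S\times A$. View $P$ as an $N\times|S|$ matrix, and let $B_{(s,a),s'}=\mathbb{I}\{s=s'\}$. If a state-action pair has law $\mu$, then $\mu^\top B$ is the law of its state and $\mu^\top P$ is the law of the next state. Both matrices are stochastic, so neither map increases $\ell_1$ distances.

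\begin{definition}
A policy $\pi$ \emph{follows} $\mu\in\Delta$ if $\mu(s,a)=(\mu^\top B)(s)\,\pi(s,a)$ for all $s,a$.
\end{definition}

The algorithms follow $\mu$ by drawing $a$ with probability proportional to $\mu(s,a)$, and uniformly if $\mu(s,\cdot)=0$. The \emph{occupancy measure} of $\pi$ is $\mu^\pi(s,a)=\nu^\pi(s)\pi(s,a)$, where $\nu^\pi$ is the stationary distribution of $P^\pi$. Thus $\pi$ follows $\mu^\pi$, and $\mu^\pi$ satisfies the flow constraints $\mu^\top(P-B)=0$.

\begin{definition}
For $\delta\ge0$, let $\Delta_{M,\delta}\triangleq\{\mu\in\Delta:\mu\ge\delta,\ \mu^\top(P-B)=0\}$. Let $\delta_0$ be the largest $\delta$ for which this set is nonempty.
\end{definition}

We write $\bar r_t\triangleq\frac1t\sum_{i\le t}r_i$ for the average reward. The negative entropy is $R(\mu)\triangleq\sum_{s,a}\mu(s,a)\ln\mu(s,a)$, with $0\ln0=0$. On $\Delta$ it satisfies $-\ln N\le R\le0$.

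\section{The Exact Algorithm for Online MDP}

Algorithm~\ref{alg:exact} is the first algorithm of \cite{RWX}, with its objective divided by $t$.

\begin{algorithm}[ht]
\caption{\textsc{MDP-RFTL} \cite{RWX}}\label{alg:exact}
\begin{algorithmic}
\STATE \textbf{input:} $\eta>0$, $\delta\in[0,\delta_0]$, and any $\mu_1\in\Delta_{M,\delta}$
\FOR{$t=1,\dots,T$}
\STATE follow $\mu_t$ and observe $r_t$
\STATE $\mu_{t+1}\leftarrow\arg\max_{\mu\in\Delta_{M,\delta}}\big[\ip{\bar r_t}{\mu}-R(\mu)/\eta\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
With $\eta=\sqrt{T\ln N/\tau}$ and any $\delta\in[0,\delta_0]$, Algorithm~\ref{alg:exact} satisfies
\[
\textup{MDP-Regret}(T)\le14\tau+17\sqrt{\tau T\ln N}\,(1+\ln T)+2T\delta/\delta_0,
\]
where the last term is read as $0$ when $\delta=0$. In particular, the regret is $O(\tau+\sqrt{\tau T\ln N}\ln T)$, with an absolute constant, in each of the following cases:
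\begin{enumerate}
\item[(i)] $\delta=0$ and $T\ge2$;
\item[(ii)] $\delta=e^{-\sqrt{T/\tau}}$ and $T\ge4\tau\ln^2(1/\delta_0)$.
\end{enumerate}
\end{theorem}

Case (ii) has the parameters of \cite[Theorem 1]{RWX}, where the threshold is printed as $T\ge\ln^2(1/\delta_0)$. Under that weaker condition $\Delta_{M,\delta}$ may be empty, and even when it is not, the regret can be linear in $T$ (Appendix~\ref{app:examples}). Case (i) attains the same bound with no threshold.

\subsection{Proof Idea for Theorem~\ref{thm:exact}}

We compare the law of $s_t$ directly with the planned law $\mu_t^\top B$. In each period their distance contracts by $e^{-1/\tau}$ and then grows by at most
\begin{equation}\label{eq:defect}
\|\mu_t^\top P-\mu_{t+1}^\top B\|_1.
\end{equation}
This is the mismatch between where the current plan leads and where the next one starts. The argument applies to any sequence in $\Delta$, feasible or not. For the benchmark policy the mismatch is zero. For Algorithm~\ref{alg:exact} it is $O(\eta/t)$, because $\bar r_t$ moves by at most $2/t$ and the rest of the objective does not move at all. In particular, no Lipschitz bound on the entropy is needed. A telescoping sum then bounds the regret. Appendix~\ref{app:exact} has the full proof.

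\section{Online MDPs with Many States}

\subsection{Features and the Restricted Benchmark}

Let $\Phi$ be an $N\times d$ matrix whose columns lie in $\Delta$. The parameter set of \cite{RWX} is
\[
\Theta^\Phi\triangleq\{\theta\in\mathbb{R}^d_+:\|\theta\|_1\le W,\ \mathbf{1}^\top\Phi\theta=1\}.
\]
It is nonempty exactly when $W\ge1$, which we assume, and it is then the probability simplex in $\mathbb{R}^d$. Hence $\Phi\theta\in\Delta$ for every $\theta\in\Theta^\Phi$. The benchmark consists of the policies that the features can represent:
\[
\Phi\text{-MDP-Regret}(T)\triangleq\sup\{\Reg(\pi):\mu^\pi=\Phi\theta\text{ for some }\theta\in\Theta^\Phi\}.
\]

\subsection{The Approximate Algorithm}

We recall the construction of \cite{RWX}.\footnote{We use the objective and gradient as worked out in Appendix B of \cite{RWX}. The main text there misprints the second penalty as $\|\min\{\delta,\Phi\theta\}\|_1$ and the cumulative reward in the gradient as $r_t$.} Let $\rho(x)=x\ln x$ for $x\ge\delta$, and continue $\rho$ below $\delta$ by its tangent line $x\ln\delta+x-\delta$. Put $R^\delta(\mu)=\sum_i\rho(\mu(i))$, where $i$ ranges over $S\times A$. The penalty weight in period $t$ has the form $H_t=th$, so the concave objective of that period can be written as
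\begin{align}
c_t(\theta)&\triangleq t\Big[\ip{\bar r_t}{\Phi\theta}-\tfrac1\eta R^\delta(\Phi\theta)-V(\Phi\theta)\Big],\label{eq:ct}\\
V(\mu)&\triangleq h\|\mu^\top(P-B)\|_1+h\sum_i\max\{\delta-\mu(i),0\}.\label{eq:V}
\end{align}

Let $\phi_i^\top$ and $\psi_s^\top$ be the rows of $\Phi$ and $(P-B)^\top\Phi$. Fix sampling distributions $q_1$ on $S\times A$ and $q_2$ on $S$ for which
\[
C_1\triangleq\max_i\frac{\|\phi_i\|_2}{q_1(i)},\qquad C_2\triangleq\max_s\frac{\|\psi_s\|_2}{q_2(s)}
\]
are finite, with $0/0=0$. From samples $i\sim q_1$ and $s\sim q_2$, the algorithm forms
\begin{equation}\label{eq:g}
g_t(\theta)=t\Phi^\top\bar r_t
+\Big(H_t\,\mathbb{I}\{\phi_i^\top\theta\le\delta\}-\frac t\eta\rho'(\phi_i^\top\theta)\Big)\frac{\phi_i}{q_1(i)}
-H_t\operatorname{sign}(\psi_s^\top\theta)\frac{\psi_s}{q_2(s)}.
\end{equation}
Taking the expectation cancels the denominators, so $\E g_t(\theta)$ is, term by term, a supergradient of $c_t$ at $\theta$. In Algorithm~\ref{alg:large}, the starting points $\theta_1$ and $z_1$ may be chosen in any way that does not look at the trajectory.

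\begin{algorithm}[ht]
\caption{\textsc{Large-MDP-RFTL} \cite{RWX}}\label{alg:large}
\begin{algorithmic}
\STATE \textbf{input:} $\eta$, $\delta$, weights $H_t$, iteration counts $K_t$, step sizes $w_t$, and $\theta_1\in\Theta^\Phi$
\FOR{$t=1,\dots,T$}
\STATE follow $\mu_t=\Phi\theta_t$ and observe $r_t$; pick $z_1\in\Theta^\Phi$
\FOR{$k=1,\dots,K_t$}
\STATE with fresh samples, let $z_{k+1}$ be the Euclidean projection of $z_k+w_tg_t(z_k)$ onto $\Theta^\Phi$
\ENDFOR
\STATE $\theta_{t+1}\leftarrow\frac1{K_t}\sum_{k=1}^{K_t}z_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of the Approximate Algorithm}

The parameters below are those in the statement of \cite[Theorem 2]{RWX}.

\begin{theorem}\label{thm:large}
Run Algorithm~\ref{alg:large} with $\eta=\sqrt{T/\tau}$, $\delta=e^{-\sqrt T}$, $H_t=th$ for $h=\tau^2T^{3/4}$, and
\[
K_t=\Big\lceil\big(Wt^2\sqrt d\,\tau^4(C_1+C_2)T\ln(WT)\big)^2\Big\rceil,\qquad w_t=\frac{W}{L_t\sqrt{K_t}},
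\]
where $L_t=t\sqrt d+H_t(C_1+C_2)+tC_1/\eta$. Then for every $T\ge2$ and every reward sequence,
\[
\Phi\textup{-MDP-Regret}(T)\le20\sqrt{\tau T}\,\ln(NT).
\]
\end{theorem}

Since $\ln(NT)\le3\ln N\ln T$ for $N,T\ge2$, this is the bound of \cite{RWX} with $c_{S,A}$ replaced by an absolute constant. The algorithm is unchanged, and so is its cost: period $t$ takes $K_t$ sampled steps in $\mathbb{R}^d$.

\medskip\noindent\textbf{Proof Idea for Theorem~\ref{thm:large}.}
The function $V$ in \eqref{eq:ct} does not depend on $t$. Like the entropy, it cancels when consecutive normalized objectives are compared, so the maximizers move by $O(\eta/t)$ however large $h$ is. They may violate the flow constraints. A violation $v$ adds at most $v$ to \eqref{eq:defect} and so costs at most $2\tau v$ in reward. But the telescoping sum now contains the penalty with a favorable sign, which returns $hv\ge2\tau v$. The violation therefore drops out without ever being estimated. Appendix~\ref{app:large} has the full proof.

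\section{Conclusion}

Both regret bounds of \cite{RWX} follow from one inequality, Lemma~\ref{lem:main}, for learners that approximately follow a regularized and penalized leader. The exact algorithm is the case of no penalty and no optimization error. For the large scale algorithm, a penalty of weight at least $2\tau$ pays for infeasibility, which removes both the longest part of the original analysis and the constant $c_{S,A}$.

\begin{thebibliography}{99}\small

\bibitem{ABM} Y.~Abbasi-Yadkori, P.~L. Bartlett and A.~Malek. Linear programming for large-scale Markov decision problems. \emph{ICML}, 2014. arXiv:1402.6763.

\bibitem{ADT} R.~Arora, O.~Dekel and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.

\bibitem{DGS} T.~Dick, A.~Gy\"orgy and C.~Szepesv\'ari. Online learning in Markov decision processes with changing cost sequences. \emph{ICML}, PMLR 32(1):512--520, 2014.

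\bibitem{EKM} E.~Even-Dar, S.~M. Kakade and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3):726--736, 2009.

\bibitem{JS} Y.~Jin and A.~Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020. arXiv:2008.12776.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{RWX} A.~Rivera Cardoso, H.~Wang and H.~Xu. Large scale Markov decision processes with changing rewards. \emph{NeurIPS}, 2019. Statements and numbering refer to the May 2019 version, arXiv:1905.10649.

\bibitem{SS} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4(2):107--194, 2012.

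\bibitem{Xu} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

\bibitem{YMS} J.~Y. Yu, S.~Mannor and N.~Shimkin. Markov decision processes with arbitrary reward processes. \emph{Mathematics of Operations Research}, 34(3):737--757, 2009.

\bibitem{ZLZ} P.~Zhao, L.-F. Li and Z.-H. Zhou. Dynamic regret of online Markov decision processes. \emph{ICML}, 2022. arXiv:2208.12483.

\bibitem{ZN} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. \emph{NIPS}, 2013.

\bibitem{Z} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{The Common Regret Analysis and Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We begin with the only step that involves the dynamics.

\begin{lemma}\label{lem:track}
Fix any $\mu_1,\dots,\mu_{T+1}\in\Delta$. If the policy $\pi_t$ used in period $t$ follows $\mu_t$, then
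\[
\Big|\E\sum_{t=1}^Tr_t(s_t,a_t)-\sum_{t=1}^T\ip{r_t}{\mu_t}\Big|
\le4\tau+2\tau\sum_{t=1}^T\|\mu_t^\top P-\mu_{t+1}^\top B\|_1.
\]
\end{lemma}

\begin{proof}
Let $\nu_t$ be the law of $s_t$, and let $D_t=\|\nu_t-\mu_t^\top B\|_1\le2$. The law of $(s_t,a_t)$ is $\nu_t(s)\pi_t(s,a)$, which is at $\ell_1$ distance $D_t$ from $\mu_t$. So the left side is at most $D\triangleq\sum_{t\le T}D_t$. Since $\nu_{t+1}=\nu_tP^{\pi_t}$ and $\mu_t^\top P=\mu_t^\top BP^{\pi_t}$, Assumption~\ref{ass:mix} gives
\[
D_{t+1}\le e^{-1/\tau}D_t+\|\mu_t^\top P-\mu_{t+1}^\top B\|_1.
\]
Summing over $t$ yields $(1-e^{-1/\tau})D\le2+\sum_{t\le T}\|\mu_t^\top P-\mu_{t+1}^\top B\|_1$. Finally, $(1-e^{-1/\tau})^{-1}\le1+\tau\le2\tau$.
\end{proof}

For the next two lemmas, let $\eta>0$, let $X\subseteq\Delta$ be nonempty, compact and convex, and let $V$ be any continuous convex function on $X$. Define
\[
f_t(\mu)\triangleq\ip{\bar r_t}{\mu}-R(\mu)/\eta-V(\mu),\qquad x_t\in\arg\max_{\mu\in X}f_t(\mu).
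\]

\begin{lemma}\label{lem:stable}
For every $y\in X$,
\begin{equation}\label{eq:growth}
\|y-x_t\|_1^2\le2\eta\,[f_t(x_t)-f_t(y)].
\end{equation}
Consequently, $\|x_t-x_{t-1}\|_1\le2\eta/t$ for $t\ge2$.
\end{lemma}

\begin{proof}
Let $v=y-x_t$ and $z=x_t+\lambda v$ with $0<\lambda<1$. Note that $v(i)=0$ wherever $z(i)=0$. By Cauchy--Schwarz and $\sum_iz(i)=1$,
\[
\frac{d^2}{d\lambda^2}R(z)=\sum_{i:\,z(i)>0}\frac{v(i)^2}{z(i)}\ge\|v\|_1^2.
\]
Thus $f_t(z)-\lambda(1-\lambda)\|v\|_1^2/(2\eta)$ is concave in $\lambda\in[0,1]$, and
\[
f_t(x_t)\ge f_t(z)\ge(1-\lambda)f_t(x_t)+\lambda f_t(y)+\lambda(1-\lambda)\|v\|_1^2/(2\eta).
\]
Rearrange, divide by $\lambda$ and let $\lambda\to0$ to get \eqref{eq:growth}.

Now add \eqref{eq:growth} for $f_t$ at $y=x_{t-1}$ to \eqref{eq:growth} for $f_{t-1}$ at $y=x_t$. The terms in $R$ and $V$ cancel, leaving
\[
\|x_t-x_{t-1}\|_1^2\le\eta\ip{\bar r_t-\bar r_{t-1}}{x_t-x_{t-1}}\le\frac{2\eta}t\|x_t-x_{t-1}\|_1,
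\]
because $\bar r_t-\bar r_{t-1}=(r_t-\bar r_{t-1})/t$.
\end{proof}

Both theorems are instances of the following bound.

\begin{lemma}\label{lem:main}
Suppose $V(\mu)\ge2\tau\|\mu^\top(P-B)\|_1$ on $X$. Let $\mu_1,\dots,\mu_{T+1}\in X$ be functions of the rewards and of an independent random seed, with
\begin{equation}\label{eq:acc}
\E[f_t(x_t)-f_t(\mu_{t+1})]\le2\eta/t^2\qquad(1\le t\le T).
\end{equation}
If the learner follows $\mu_t$ in period $t$, then for every policy $\pi$ and every $u\in X$,
\[
\Reg(\pi)\le14\tau+16\tau\eta(1+\ln T)+\frac{T\ln N}\eta+TV(u)+T\|u-\mu^\pi\|_1.
\]
\end{lemma}

\begin{proof}
All sums run over $1\le t\le T$.

\emph{The benchmark.} Lemma~\ref{lem:track}, applied to the constant sequence $\mu^\pi$, gives
\begin{equation}\label{eq:one}
\E\sum r_t(s_t^\pi,a_t^\pi)\le\sum\ip{r_t}{u}+T\|u-\mu^\pi\|_1+4\tau.
\end{equation}

\emph{The leaders.} Since $f_{t-1}(x_{t-1})\ge f_{t-1}(x_t)$,
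\[
tf_t(x_t)-(t-1)f_{t-1}(x_{t-1})\le\ip{r_t}{x_t}-R(x_t)/\eta-V(x_t),
\]
where the subtracted term on the left is $0$ for $t=1$. Sum over $t$, and use $f_T(u)\le f_T(x_T)$ and $-\ln N\le R\le0$, to obtain
\begin{equation}\label{eq:two}
\sum\ip{r_t}{u}\le\sum\big[\ip{r_t}{x_t}-V(x_t)\big]+\frac{T\ln N}\eta+TV(u).
\end{equation}

\emph{The learner.} Put $\alpha_t=\|\mu_t-x_t\|_1$ and $\beta_t=\|\mu_{t+1}-x_t\|_1$. Then $\ip{r_t}{x_t}\le\ip{r_t}{\mu_t}+\alpha_t$, and
\[
\|\mu_t^\top P-\mu_{t+1}^\top B\|_1\le\alpha_t+\|x_t^\top(P-B)\|_1+\beta_t\le\alpha_t+\frac{V(x_t)}{2\tau}+\beta_t.
\]
Apply Lemma~\ref{lem:track} conditionally on the seed and take expectations. As $1+2\tau\le3\tau$,
\begin{equation}\label{eq:three}
\sum\big[\ip{r_t}{x_t}-V(x_t)\big]\le\E\sum r_t(s_t,a_t)+4\tau+\tau\sum\E[3\alpha_t+2\beta_t].
\end{equation}

By \eqref{eq:growth}, \eqref{eq:acc} and Jensen's inequality, $\E\beta_t\le2\eta/t$. Also $\alpha_1\le2$, and Lemma~\ref{lem:stable} gives $\alpha_t\le\beta_{t-1}+2\eta/t$ for $t\ge2$. Hence $\sum\E[3\alpha_t+2\beta_t]\le6+16\eta(1+\ln T)$. Chaining \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} proves the lemma.
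\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $X=\Delta_{M,\delta}$ and $V=0$. The flow constraints hold on $X$ and $\mu_{t+1}=x_t$, so Lemma~\ref{lem:main} applies. Given $\pi$, pick $\mu_0\in\Delta_{M,\delta_0}$ and let $u=(1-\delta/\delta_0)\mu^\pi+(\delta/\delta_0)\mu_0$, or $u=\mu^\pi$ if $\delta=0$. Then $u\in X$ and $\|u-\mu^\pi\|_1\le2\delta/\delta_0$. Since $\tau\eta=T\ln N/\eta=\sqrt{\tau T\ln N}$, the displayed bound and case (i) follow.

In case (ii), let $y=\sqrt{T/\tau}$. Then $\delta_0\ge e^{-y/2}$, so $\delta/\delta_0\le e^{-y/2}\le1/y$. Thus $\delta\le\delta_0$ and $2T\delta/\delta_0\le2\sqrt{\tau T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

To apply Lemma~\ref{lem:main} we need the accuracy of the inner loop, and only in expectation.

\begin{lemma}\label{lem:sga}
With the parameters of Theorem~\ref{thm:large}, if $T\ge\max\{\tau,3\}$, then
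\[
\E\Big[\max_{\theta\in\Theta^\Phi}c_t(\theta)-c_t(\theta_{t+1})\Big]\le9/t.
\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$ we have $|\rho'(x)|=|1+\ln\max\{x,\delta\}|\le\sqrt T$. Moreover $t\sqrt T/\eta=t\sqrt\tau\le H_t$, and the entries of $\Phi^\top\bar r_t$ lie in $[-1,1]$. So \eqref{eq:g} gives $\|g_t\|_2\le t\sqrt d+H_t(2C_1+C_2)\le2L_t$ on $\Theta^\Phi$.

Let $z^*$ maximize $c_t$ on $\Theta^\Phi$. Projection does not increase the distance to $z^*$, and the conditional mean of $g_t(z_k)$ is a supergradient at $z_k$. Therefore
\[
\E\|z_{k+1}-z^*\|_2^2\le\E\|z_k-z^*\|_2^2-2w_t\E[c_t(z^*)-c_t(z_k)]+4w_t^2L_t^2.
\]
Sum over $k$. By the concavity of $c_t$, together with $\|z_1-z^*\|_2^2\le2$ and $W\ge1$,
\[
\E[c_t(z^*)-c_t(\theta_{t+1})]\le\frac1{w_tK_t}+2w_tL_t^2\le\frac{3WL_t}{\sqrt{K_t}}.
\]
Now $\sqrt d=\|\sum_i\phi_i\|_2\le\sum_iq_1(i)C_1=C_1$ and $\eta,h\ge1$, so $L_t\le3th(C_1+C_2)$. Since $\sqrt{K_t}\ge Wt^2h(C_1+C_2)$, the claim follows.
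\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The regret never exceeds $2T$. We may therefore assume $2T>20\sqrt{\tau T}\ln(NT)$, that is, $\eta>10\ln(NT)$. Since $T=\tau\eta^2$ and $\delta\le e^{-\eta}$, this gives
\[
\eta>10,\qquad T>100\tau,\qquad 2\tau\le h\le T^3,\qquad N\delta\le T^{-10}.
\]
Take $X=\{\Phi\theta:\theta\in\Theta^\Phi\}$ and $V$ as in \eqref{eq:V}. This $V$ is convex, and it meets the condition of Lemma~\ref{lem:main} because $h\ge2\tau$.

For $0\le x<\delta$, the gap $x\ln x-\rho(x)=x\ln(x/\delta)+\delta-x$ is at most $\delta$, and it is nonnegative by convexity. Hence $0\le R-R^\delta\le N\delta$ on $\Delta$, and so $0\le c_t(\theta)/t-f_t(\Phi\theta)\le N\delta/\eta$ on $\Theta^\Phi$. Lemma~\ref{lem:sga} now yields
\[
\E[f_t(x_t)-f_t(\mu_{t+1})]\le\frac9{t^2}+\frac{N\delta}\eta\le\frac{10}{t^2},
\]
which implies \eqref{eq:acc}.

Let $\pi$ be a benchmark policy, and take $u=\mu^\pi\in X$. It satisfies the flow constraints, so $TV(u)\le ThN\delta\le1$. Since $\tau\eta=T/\eta=\sqrt{\tau T}$ and $\tau\le\sqrt{\tau T}/10$, Lemma~\ref{lem:main} gives
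\begin{align*}
\Reg(\pi)&\le14\tau+\sqrt{\tau T}\,(16+16\ln T+\ln N)+1\\
&\le\sqrt{\tau T}\,\big(19+16\ln(NT)\big)\le20\sqrt{\tau T}\ln(NT).
\end{align*}
The last step uses $\ln(NT)>\ln200>5$.
\end{proof}

\section{Why the Hypotheses Take This Form}\label{app:examples}

These examples are not used in the proofs. They explain the three places where our hypotheses differ from a literal reading of \cite{RWX}. In each of them $A=\{0,1\}$. The first two apply to both theorems, by taking $\Phi$ to be the identity matrix.

\medskip\noindent\textbf{The rewards cannot react to the trajectory.}
Let $S=\{0,1\}$, and let the next state equal the current action with probability $2/3$. Every $P^\pi$ contracts by a factor of at most $1/3$, so we may take $\tau=1$. An adversary who sees $s_t$ sets $r_t(s,a)=\mathbb{I}\{s\ne s_t\}$, and the learner earns $0$. For $t\ge2$, the two constant policies are in state $0$ with probabilities $2/3$ and $1/3$. Let $p=\Pr(s_t=0)$. However the trajectories are coupled, the expected rewards of these policies in period $t$ sum to at least $|2/3-p|+|1/3-p|\ge1/3$. So the regret is at least $(T-1)/6$.

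If the adversary is instead rerun against each benchmark policy, the obstruction of \cite{ADT} applies. Let $a^*$ be the learner's less likely first action, and pay $\mathbb{I}\{a_1=a^*\}$ in every later period. The regret is then at least $(T-1)/2$.

\medskip\noindent\textbf{The mixing time must be bounded below.}
With a single state, the contraction inequality holds for every $\tau>0$, and the bounds of \cite{RWX} tend to $0$ with $\tau$. Take $r_1=\pm(1,-1)$ and $r_t=0$ afterwards. Every algorithm has regret at least $1$ for one of the two signs.

\medskip\noindent\textbf{The printed threshold for the exact algorithm is too small.}
Let $T\ge6$, $\delta=e^{-\sqrt T}$ and $S=\{0,1\}$. From either state, action $a$ leads to state $1$ with probability $4\delta a$. As $4\delta\le1/e$, we may take $\tau=1$. The occupancy measure of the uniform policy has all entries at least $\delta$. Hence $\delta\le\delta_0$, which is the condition $T\ge\ln^2(1/\delta_0)$.

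For $\mu\in\Delta_{M,\delta}$, the flow constraint at state $1$ gives
\[
2\delta\le\mu(1,0)+\mu(1,1)=4\delta\,[\mu(0,1)+\mu(1,1)],
\]
so $\mu$ puts mass at least $1/2$ on action $1$. Let $r_t(s,a)=-a$ for all $t$. Always playing $0$ earns $0$. The iterates of Algorithm~\ref{alg:exact} are feasible and are constant from $t=2$ on, so by Lemma~\ref{lem:track} it earns at most $-T/2+8$. Its regret is therefore at least $T/2-8$, although $N=4$ and $\tau=1$.

\end{document}
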